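\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opI}{\mathbb{I}}
\newcommand{\opT}{\mathbb{T}}
\newcommand{\prox}{\mathrm{Prox}}
\DeclarePairedDelimiter{\dotp}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\begin{frontmatter}

\title{Convergence Analyses of Davis--Yin Splitting via\\ Self-Adjoint Secant Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yi and Ryu [arXiv:2211.15604] derived contraction factors for Davis--Yin
splitting (DYS) on convex optimization problems from the theory of scaled
relative graphs. We give a short, self-contained proof of both of their
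theorems. At any two given points, a gradient or a proximal operator acts like
a self-adjoint linear map, and this reduces the theorems to one
Cauchy--Schwarz estimate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $f$, $g$, and $h$ be closed, convex, and proper (CCP) functions on a real
Hilbert space $\cH$, with $h$ smooth. To solve
\[
  \underset{x\in\cH}{\text{minimize}}\quad f(x)+g(x)+h(x),
\]
Davis--Yin splitting (DYS) \cite{DY} iterates the map
\begin{equation}\label{eq:dys}
  \opT_\lambda=\opI-\lambda\prox_{\alpha g}
  +\lambda\prox_{\alpha f}\bigl(2\prox_{\alpha g}-\opI
  -\alpha\nabla h\,\prox_{\alpha g}\bigr),
\end{equation}
where $\alpha>0$ is the step size and $\lambda>0$ is the averaging parameter.

Yi and Ryu \cite{YR} bounded the Lipschitz constant of $\opT_\lambda$ in closed
form, in terms of the strong convexity and smoothness parameters of all three
functions. Their proof estimates a polynomial in three complex variables. The
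passage from the nonlinear map $\opT_\lambda$ to that polynomial is supplied by
a structure theorem of Lee, Yi, and Ryu \cite{LYR} on scaled relative graphs
(SRG) \cite{RHY}.

In this paper, we prove the same bounds without that theorem or any other part
of SRG theory. For a fixed pair of inputs, we replace each nonlinear map in
\eqref{eq:dys} by an explicit self-adjoint linear map and estimate the
resulting product directly. Beyond basic properties of proximal operators, the
only result we import is the textbook inequality for smooth strongly convex
functions.

\subsection{Prior works}

Linear rates for DYS were first obtained by Davis and Yin \cite{DY}. Ryu,
Taylor, Bergeling, and Giselsson \cite{RTBG} and Wang, Fazlyab, Chen, and
Preciado \cite{WFCP} compute contraction factors numerically by semidefinite
programming. Condat and Richt\'arik \cite{CR} and Condat, Gasanov, and
Richt\'arik \cite{CGR} prove other closed-form rates by Lyapunov arguments,
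and Brice\~no-Arias, Rold\'an, and Taylor \cite{BRT} obtain tight rates for a
two-operator method with relaxed resolvents. For the two theorems considered
here, the only earlier proof we know is that of \cite{YR}, which rests on
\cite{LYR}.

The ingredients of our argument have precedents. The factorization
\eqref{eq:factor} below, the weighted Cauchy--Schwarz inequality, and the two
choices of weights all appear in \cite{YR} for complex scalars. Writing a
difference of gradients as a symmetric matrix times the difference of the
points is classical for twice differentiable functions \cite{Polyak}. The
linear algebra in Lemma~\ref{lem:secant} is, in finite dimensions, the one-pair
case of an interpolation theorem of Bousselmi, Hendrickx, and Glineur
\cite[Theorem~3.3]{BHG}. The formula we use to prove it is the symmetric
rank-one update of quasi-Newton methods \cite[Section~6.2]{NW}. Molinari,
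Liang, and Fadili \cite{MLF} linearize DYS locally, near a solution, under
additional regularity assumptions. Our contribution is to observe that an exact
two-point linearization lets the scalar estimate of \cite{YR} be carried out on
the operators themselves.

\subsection{Preliminaries}

\paragraph{Classes of functions}
For $0\le\mu<L\le\infty$, let $\cF_{\mu,L}$ consist of the CCP functions
$\varphi$ such that $\varphi-\frac{\mu}{2}\norm{\cdot}^2$ is convex and, if
$L<\infty$, $\varphi$ is differentiable with an $L$-Lipschitz gradient.
Division by $\infty$ gives $0$.

\begin{fact}[{\cite[Theorem~2.1.12]{Nesterov}, \cite[Theorem~18.15]{BC}}]
\label{fact:standard}
If $\varphi\in\cF_{\mu,L}$, $p\in\partial\varphi(x)$, and
$q\in\partial\varphi(y)$, then
\[
  \dotp[\Big]{(p-q)-\mu(x-y),\ (x-y)-\tfrac{1}{L}(p-q)}\ge0.
\]
\end{fact}

For $L=\infty$, this is the $\mu$-strong monotonicity of $\partial\varphi$. For
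$L<\infty$, it is the $\frac{1}{L-\mu}$-cocoercivity of the gradient of
$\varphi-\frac{\mu}{2}\norm{\cdot}^2$.

\paragraph{Proximal operators}
For a CCP function $\varphi$ and $x\in\cH$, the point
$x^+=\prox_{\alpha\varphi}(x)$ is the unique solution of
$x-x^+\in\alpha\,\partial\varphi(x^+)$; see \cite{BC}.

\paragraph{Self-adjoint maps}
For real $a<b$, let $\cS_{a,b}$ be the set of linear maps
$S=\sigma P+\tau(\opI-P)$, where $P$ is an orthogonal projection and
$\sigma,\tau\in[a,b]$. Such maps are self-adjoint. For a real polynomial $Q$,
we have $Q(S)=Q(\sigma)P+Q(\tau)(\opI-P)$. Hence, if $Q$ is convex,
\begin{equation}\label{eq:endpoints}
  \dotp{w,Q(S)w}\le\max\{Q(a),Q(b)\}\,\norm{w}^2
  \qquad(S\in\cS_{a,b},\ w\in\cH).
\end{equation}

\section{Contraction factors of DYS for convex optimization problems}

Throughout this section, $\alpha,\lambda>0$ and $f\in\cF_{\mu_f,L_f}$,
$g\in\cF_{\mu_g,L_g}$, $h\in\cF_{\mu_h,L_h}$, with
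\[
  0\le\mu_f<L_f\le\infty,\qquad
  0\le\mu_g<L_g\le\infty,\qquad
  0\le\mu_h<L_h<\infty.
\]
For $\varphi\in\{f,g\}$, set
\[
  a_\varphi=\frac{1}{1+\alpha L_\varphi},\quad
  b_\varphi=\frac{1}{1+\alpha\mu_\varphi},\quad
  C_\varphi=\frac{b_\varphi+a_\varphi}{2},\quad
  R_\varphi=\frac{b_\varphi-a_\varphi}{2}.
\]
Also set
\[
  d=\max\{\abs{2-\lambda-\alpha\mu_h},\,\abs{2-\lambda-\alpha L_h}\},
\]
which is positive because $\mu_h<L_h$.

\begin{theorem}[{\cite[Theorem~1]{YR}}]\label{thm:1}
If $\lambda<1/C_f$, then $\opT_\lambda$ is $\rho_f$-Lipschitz, where
\[
  \rho_f^2=\left(1-\lambda\frac{C_f^2-R_f^2}{C_f}\right)
  \max_{z\in\{a_g,b_g\}}
  \left\{(1-\lambda z)^2+\frac{\lambda d^2}{1/C_f-\lambda}\,z^2\right\}.
\]
If $\lambda<1/C_g$, then $\opT_\lambda$ is $\rho_g$-Lipschitz, where $\rho_g$
is given by the same formula with $f$ and $g$ interchanged.
\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{YR}}]\label{thm:2}
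Suppose $\lambda<2-\alpha(\mu_h+L_h)/2$. For $\varphi\in\{f,g\}$, set
\[
  \nu_\varphi=\min_{m\in\{\mu_\varphi,L_\varphi\}}
  \frac{2m+\mu_h}{(1+\alpha m)^2},
  \qquad
  \theta=\frac{2}{4-\alpha(\mu_h+L_h)},
\]
where the first fraction is read as $0$ for $m=\infty$. Then $\opT_\lambda$ is
$\rho$-Lipschitz, where
\[
  \rho=1-\lambda\theta
  +\lambda\sqrt{(\theta-\alpha\nu_f)(\theta-\alpha\nu_g)}\ \le\ 1.
\]
\end{theorem}

The statement printed in \cite{YR} has $\rho^2$ on the left of the last
formula, while the proof given there arrives at the version above. Since
$\rho\le\sqrt{\rho}$, the version above implies the printed one.

\subsection{Proofs of Theorems~\ref{thm:1} and \ref{thm:2}}

We begin by constructing the secant maps.

\begin{lemma}\label{lem:secant}
Let $\varphi\in\cF_{\mu,L}$, and suppose that either
\begin{enumerate}
\item[(i)] $F=\nabla\varphi$, $L<\infty$, and $(a,b)=(\mu,L)$, or
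\item[(ii)] $F=\prox_{\alpha\varphi}$ and
  $(a,b)=\bigl(\frac{1}{1+\alpha L},\frac{1}{1+\alpha\mu}\bigr)$.
\end{enumerate}
Then, for each $x,y\in\cH$, there is an $S\in\cS_{a,b}$ with
$F(x)-F(y)=S(x-y)$.
\end{lemma}

\begin{proof}
Put $u=x-y$ and $v=F(x)-F(y)$. We claim that
\begin{equation}\label{eq:sector}
  \dotp{v-au,\ bu-v}\ge0.
\end{equation}
In case (i), this is Fact~\ref{fact:standard} multiplied by $L$. In case (ii),
$u=v+\alpha w$, where $w$ is a difference of subgradients of $\varphi$ at
$F(x)$ and $F(y)$. Thus
\[
  v-au=(1-a)(v-w/L),\qquad bu-v=\alpha b\,(w-\mu v),
\]
and \eqref{eq:sector} again follows from Fact~\ref{fact:standard}.

With $e=v-au$, inequality \eqref{eq:sector} reads
$\norm{e}^2\le(b-a)\dotp{e,u}$. If $e=0$, take $S=a\opI$. Otherwise
$\dotp{e,u}>0$, and we take
\[
  S=a\opI+\frac{\dotp{e,\cdot\,}}{\dotp{e,u}}\,e.
\]
Then $Su=au+e=v$. This map multiplies $e^\perp$ by $a$ and multiplies $e$ by
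$a+\norm{e}^2/\dotp{e,u}\in[a,b]$, so $S\in\cS_{a,b}$.
\end{proof}

Both theorems come from the next estimate. For $s>0$ and $\varphi\in\{f,g\}$,
write
\[
  Q_s(z)=(1-\lambda z)^2+sz^2,\qquad
  M_\varphi(s)=\max\{Q_s(a_\varphi),\,Q_s(b_\varphi)\}.
\]

\begin{lemma}\label{lem:main}
For any $\lambda>0$ and any $s,t>0$ with $st=\lambda^2d^2$, the map
$\opT_\lambda$ is $\sqrt{M_f(s)M_g(t)}$-Lipschitz.
\end{lemma}

\begin{proof}
Fix $x,y\in\cH$ and put $u=x-y$. In computing $\opT_\lambda x$ and
$\opT_\lambda y$, each of $\prox_{\alpha g}$, $\nabla h$, and
$\prox_{\alpha f}$ is evaluated at a single pair of points. Applying
Lemma~\ref{lem:secant} to these three pairs gives $S_g\in\cS_{a_g,b_g}$,
$S_h\in\cS_{\mu_h,L_h}$, and $S_f\in\cS_{a_f,b_f}$ with
\begin{align}
  \opT_\lambda x-\opT_\lambda y
  &=u-\lambda S_gu+\lambda S_f(2S_g-\opI-\alpha S_hS_g)u\notag\\
  &=(\opI-\lambda S_f)(\opI-\lambda S_g)u+\lambda S_fDS_gu,\label{eq:factor}
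\end{align}
where $D=(2-\lambda)\opI-\alpha S_h$. No commutation is used here. By
\eqref{eq:endpoints} with $Q(z)=(2-\lambda-\alpha z)^2$, we have
$\norm{D}\le d$, so $\lambda\norm{D}\le\sqrt{st}$.

Pair \eqref{eq:factor} with any $w\in\cH$, and use the self-adjointness of
$S_f$ to move the left factors onto $w$:
\begin{align*}
  \dotp{w,\opT_\lambda x-\opT_\lambda y}
  &\le\norm{(\opI-\lambda S_f)w}\,\norm{(\opI-\lambda S_g)u}
     +\sqrt{s}\,\norm{S_fw}\cdot\sqrt{t}\,\norm{S_gu}\\
  &\le\dotp{w,Q_s(S_f)w}^{1/2}\,\dotp{u,Q_t(S_g)u}^{1/2}\\
  &\le\sqrt{M_f(s)M_g(t)}\,\norm{w}\,\norm{u}.
\end{align*}
The second line is Cauchy--Schwarz in $\mathbb{R}^2$, since
$\norm{(\opI-\lambda S)w}^2+s\norm{Sw}^2=\dotp{w,Q_s(S)w}$ for self-adjoint
$S$. The third line is \eqref{eq:endpoints}. Taking
$w=\opT_\lambda x-\opT_\lambda y$ finishes the proof.
\end{proof}

It remains to choose $s$ and $t$.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
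Take $s=\lambda(1/C_f-\lambda)$ and $t=\lambda d^2/(1/C_f-\lambda)$ in
Lemma~\ref{lem:main}. Then
\[
  Q_s(z)=1-\lambda\,\frac{z(2C_f-z)}{C_f},
\]
which equals $1-\lambda(C_f^2-R_f^2)/C_f$ at both endpoints $z=C_f\pm R_f$. So
$M_f(s)$ is the first factor of $\rho_f^2$, and $M_g(t)$ is the second by
definition. The bound in Lemma~\ref{lem:main} is symmetric under interchanging
$(f,s)$ and $(g,t)$, which gives the statement for $\rho_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Put $\kappa=1/\theta=2-\alpha(\mu_h+L_h)/2$. By assumption,
$0<\lambda<\kappa$, so
\begin{equation}\label{eq:average}
  \opT_\lambda=(1-\lambda\theta)\opI+\lambda\theta\,\opT_\kappa
\end{equation}
is a convex combination. We apply Lemma~\ref{lem:main} to $\opT_\kappa$, with
$d$, $Q_s$, and $M_\varphi$ now formed using $\kappa$ in place of $\lambda$.
Then $d=\alpha(L_h-\mu_h)/2$ and $\kappa+d=2-\alpha\mu_h$. For $s=t=\kappa d$,
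this gives $Q_s(z)=1-2\kappa z+\kappa(2-\alpha\mu_h)z^2$, and therefore
\[
  Q_s\Bigl(\frac{1}{1+\alpha m}\Bigr)
  =1-\kappa\alpha\,\frac{2m+\mu_h}{(1+\alpha m)^2}
  \qquad(0\le m\le\infty).
\]
Hence $M_\varphi(s)=1-\alpha\nu_\varphi/\theta$ for $\varphi\in\{f,g\}$. This
number lies in $[0,1]$ because $Q_s\ge0$ and $\nu_\varphi\ge0$. By
\eqref{eq:average} and the triangle inequality, $\opT_\lambda$ is Lipschitz
with constant
\[
  1-\lambda\theta+\lambda\theta
  \sqrt{(1-\alpha\nu_f/\theta)(1-\alpha\nu_g/\theta)}=\rho\le1.\qedhere
\]
\end{proof}

\subsection{Comparison with previous results}

\paragraph{Comparison with Yi and Ryu \cite{YR}}
The rates are the same, so we compare the proofs. The argument of \cite{YR} has
five steps:
\begin{enumerate}
\item compute the SRGs of the gradient and resolvent classes using \cite{RHY};
\item enlarge the subdifferential classes to SRG-full classes;
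\item reduce to a complex polynomial by \cite[Corollary~2.2]{LYR};
\item restrict the variables to circles by the maximum modulus principle;
\item estimate the polynomial, separately for each theorem.
\end{enumerate}
Most of the work lies in step~3, whose proof in \cite[Section~2]{LYR} uses a
calculus of quotient operators, arc properties, the spherical triangle
inequality, and a product theorem for SRGs. Here, Lemma~\ref{lem:secant}
replaces steps 1--4, and the two estimates of step~5 merge into
Lemma~\ref{lem:main}. The cases $L_f=\infty$ and $L_g=\infty$ and
infinite-dimensional $\cH$ need no separate treatment.

\paragraph{Comparison with Lee, Yi, and Ryu \cite{LYR}}
We bypass \cite[Corollary~2.2]{LYR} and do not reprove it. That result is an
equality, and it also covers operator classes whose SRGs are neither disks nor
half-planes. Theorems~\ref{thm:1} and \ref{thm:2} require neither feature. Our
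estimates use convexity only through Fact~\ref{fact:standard}, so they also
hold, on the domain of the DYS operator, for the enlarged classes of step~2.

\section{Discussion and conclusion}

A Lipschitz estimate compares only two inputs, and one DYS step evaluates each
of its three nonlinear maps once. This is why the maps may be treated as linear
and self-adjoint. Self-adjointness then does the job that commutativity does in
the scalar computation of \cite{YR}: it lets the factors involving $f$ act on
the test vector $w$ while those involving $g$ act on $u$.

Other weights in Lemma~\ref{lem:main} can improve the bounds. Yi and Ryu
\cite[Section~3]{YR} observed numerically that optimizing the weight appears to
give a tight factor when $\alpha=0.9$, $\lambda=1$, and
\[
  (\mu_f,L_f)=(0.7,1.5),\qquad(\mu_g,L_g)=(2,3),\qquad(\mu_h,L_h)=(0.8,1.3).
\]
This can be confirmed by hand. Here $d=0.28$. For $s=0.14$ and $t=0.56$, the
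maxima $M_f(s)$ and $M_g(t)$ are attained at $a_f$ and $a_g$, and
\[
  M_f(s)M_g(t)=\frac{1.35^2+0.14}{2.35^2}\cdot\frac{2.7^2+0.56}{3.7^2}
  =\Bigl(\frac{785}{1739}\Bigr)^2.
\]
The functions $f=\frac{L_f}{2}\norm{\cdot}^2$, $g=\frac{L_g}{2}\norm{\cdot}^2$,
and $h=\frac{\mu_h}{2}\norm{\cdot}^2$ give $\opT_1=\frac{785}{1739}\opI$, so the
bound is attained in this instance. We make no claim that the optimized bound
is tight for all parameters.

\end{document}
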